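# A Short Proof That Constrained Circulation Problems Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Megiddo proved that the circulation problems with balanced costs, fixed ratios, and fixed forks (general or bipartite) are $\mathcal P$-complete, and that each has a strongly polynomial algorithm exactly when linear programming does. We give a short proof of this theorem. Each column of a matrix is replaced by a directed cycle weighted with its partial sums, and the resulting network serves for all the problems at once. The strongly polynomial equivalence holds for both real and rational data. The $\mathcal P$-completeness concerns deciding solvability for rational data, under logspace reductions.

## 1. Introduction

We call an algorithm *strongly polynomial* if the number of its arithmetic operations, comparisons and data moves is bounded by a polynomial in the dimensions of the instance. For rational data, it must also run in time polynomial in the binary length of the input. Our statements about such algorithms hold over the reals and over the rationals. A search problem is called *$\mathcal P$-complete* if deciding the solvability of its rational instances is complete for $\mathcal P$ under logspace many-one reductions.

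Flows with side constraints have long been known to express arbitrary linear programs. Itai [9] used edges that must carry equal flow, and Koene [11] used vertices that split or merge flow in given proportions. Cohen and Megiddo [1] obtained strongly polynomial and logspace reductions for the four problems below. Strongly polynomial algorithms for linear programming have recently been announced [12, 13]. They would make both sides of the equivalence in [1] true, but they require far longer arguments, and we do not use them.

A *circulation* in a digraph $G=(V,E)$ is a vector $x=(x_e)_{e\in E}\ge 0$ whose inflow equals its outflow at every vertex. It is *nontrivial* if $x\neq 0$. Each of the next four problems asks for a nontrivial circulation with an extra property, or a report that there is none.

**Problem 1.1** [Balanced Costs] Each edge $e$ has a real cost $c_e$. At every vertex, the sum of $c_ex_e$ over the entering edges must equal the sum over the leaving edges.

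**Problem 1.2** [Fixed Ratios] The data are bounds $\ell_e,u_e\in R_+$, a set $S\subset E\times E$, and a function $\alpha:S\to R_+$. We require $\ell_e\le x_e\le u_e$ for all $e\in E$, and $x_e=\alpha(e,f)x_f$ for all $(e,f)\in S$. (The wording in [1] exempts two vertices $s,t$ from conservation. For that reading, add two isolated vertices to the network of Section 2.)

**Problem 1.3** [Fixed Forks] The vertices are numbered, and some are designated as *forks*. An in-fork has two entering edges, its *branches*, and one leaving edge, its *trunk*. An out-fork has two leaving branches and one entering trunk. Each fork $v$ has a number $\alpha(v)\in[0,1]$. Its first branch, the one whose other end has the smaller number, must carry the fraction $\alpha(v)$ of the flow in the trunk. The second branch must carry the fraction $1-\alpha(v)$.

**Problem 1.4** [Bipartite Fixed Forks] This is Problem 1.3 for digraphs in which every edge joins a fork to a vertex that is not a fork.

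Our reductions pass through one problem about matrices.

**Problem 1.5** [Positive Dependence] Given $A\in R^{m\times n}$, decide whether some $y\ge0$, $y\neq 0$, satisfies $Ay=0$. If so, we call $A$ *positively dependent*.

In Section 2 we reduce Positive Dependence to all four circulation problems by a single construction. In Section 3 we reduce linear programming to Positive Dependence, and in Section 4 we show that Positive Dependence is $\mathcal P$-hard. These three facts give the main theorem of [1].

**Theorem 1.6** [Cohen and Megiddo] *Let $\Pi$ be any of Problems 1.1–1.4. A strongly polynomial algorithm exists for $\Pi$ if and only if one exists for general linear programming. Furthermore, $\Pi$ is $\mathcal P$-complete.*

*Proof:* An instance of $\Pi$ asks for a nonzero point of an explicitly given polyhedron in the nonnegative orthant. For Problem 1.2 the polyhedron is bounded. For the others it is a cone, so we may add the bounds $x_e\le 1$. Maximizing $\sum_e x_e$ then solves the instance. Hence a strongly polynomial algorithm for linear programming yields one for $\Pi$. Since rational linear programs can be solved in polynomial time [10], $\Pi$ is also in $\mathcal P$.

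Conversely, a strongly polynomial algorithm for $\Pi$ yields one for Positive Dependence by Proposition 2.1, and hence one for linear programming by Corollary 3.2. Finally, Propositions 4.1 and 2.1 show that $\Pi$ is $\mathcal P$-hard. ∎

The proof in [1] is a chain of six reductions. It passes to strict inequalities, lifts them by two dimensions, splits them into inequalities with three variables, applies Gordan's theorem, and builds a network of forks. It then reaches Balanced Costs by doubling that network and replacing every edge with five. The $\mathcal P$-hardness at the start of the chain is left as an adaptation of [3]. Here two reductions replace the six, and $\mathcal P$-hardness is proved directly. The parametric algorithms of [1] are a separate subject and are not treated.

The saving comes from the rings of Section 2, which we have not seen elsewhere. The other ingredients have precedents. The homogeneous problem with zero column sums, the use of one vertex per row, and the zero costs at those vertices all appear in [1]. The loop in Section 3 is a dual counterpart of [1, Proposition 3.2]; a related argument for strict inequalities appears in [6, Appendix], with credit to Nikolov and Chvátal. For rational data, De Loera, Haddock and Rademacher [2] reach Positive Dependence by first bounding the feasible region. Section 4 is a homogeneous variant of the usual encoding of gates by inequalities, which goes back to Cook (see [7]). We use no result of [1].

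## 2. Positive Dependence is reducible to each circulation problem

**Proposition 2.1** *Given $A\in R^{m\times n}$, one can construct in strongly polynomial time an instance of each of Problems 1.1–1.4 that is solvable if and only if $A$ is positively dependent. For matrices with entries in $\{0,\pm1,\pm2\}$, the construction takes logarithmic space.*

*Proof:* Append to $A$ the negative of the sum of its rows. This does not change the solutions of $Ay=0$, and every column now sums to zero. We keep the notation $A\in R^{m\times n}$ for the new matrix. Put
$$p_{0j}=1+\sum_{i=1}^m|A_{ij}|,\qquad p_{ij}=p_{i-1,j}+A_{ij}\quad(i=1,\dots,m).$$
Then every $p_{ij}$ is positive, and $p_{mj}=p_{0j}$.

The network has a vertex $r_i$ for each row $i$. For each column $j$ it has a directed cycle
$$v_{1j}\to w_{1j}\to v_{2j}\to w_{2j}\to\cdots\to v_{mj}\to w_{mj}\to v_{1j},$$
called *ring $j$*. The two edges at $w_{ij}$ have *weight* $p_{ij}$. A *spoke* of weight $|A_{ij}|$ joins $r_i$ and $v_{ij}$. It points toward $v_{ij}$ if $A_{ij}\ge0$, and toward $r_i$ otherwise. We write $p_e$ for the weight of an edge $e$. At every vertex of a ring, the entering weight equals the leaving weight (see Figure 1).

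```
                           r_i
                            |
                            | A_ij
              p_{i-1,j}     v      p_ij           p_ij
  w_{i-1,j} ------------> v_ij ---------> w_ij ---------> v_{i+1,j}
```

*Figure 1: Part of ring $j$ with its weights, when $A_{ij}\ge 0$.*

Call a circulation $x$ *proportional* if, for each $j$, the quotient $x_e/p_e$ has the same value $y_j$ on all edges of ring $j$. Conservation at $v_{ij}$ then forces $x_e=y_jp_e$ on the spoke as well. Thus ring $j$ draws the net amount $A_{ij}y_j$ from $r_i$, and conservation at the vertices $r_i$ says that $Ay=0$. Conversely, if $y\ge0$ and $Ay=0$, then setting $x_e=y_jp_e$ on ring $j$ and its spokes gives a proportional circulation. Since ring weights are positive, $x\neq0$ exactly when $y\neq0$. Therefore *a nontrivial proportional circulation exists if and only if $A$ is positively dependent.*

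It remains to express proportionality in each problem.

(i). *Balanced Costs.* Give each ring edge $e$ the cost $1/p_e$, and each spoke the cost $0$. The condition at $r_i$ is vacuous. At a ring vertex with ring edges $e$ and $f$, it reads $x_e/p_e=x_f/p_f$. So a circulation has balanced costs exactly when it is proportional.

(ii). *Fixed Ratios.* Let $S$ consist of all pairs $(e,f)$ of edges on a common ring, and put $\alpha(e,f)=p_e/p_f$. This is the definition of proportionality. Take $\ell_e=0$ and $u_e=1$ on all edges; any circulation can be scaled to meet these bounds.

(iii). *Fixed Forks, general and bipartite.* Let the forks be the vertices $v_{ij}$. Every edge has exactly one end at a fork. The trunk $e$ of a fork is a ring edge, so $p_e>0$, and the two branch weights sum to $p_e$. We may therefore prescribe the fraction $p_f/p_e$ for each branch $f$. Proportional circulations obey these prescriptions. Conversely, the prescriptions make the quotient of flow by weight agree on the two ring edges at $v_{ij}$, and conservation does the same at $w_{ij}$. So every circulation that obeys them is proportional.

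The construction takes $O(mn)$ operations. Each weight is a signed sum of entries from one column, possibly plus $1$, and each nonconstant datum is the reciprocal of a weight or a quotient of two weights. Hence rational input gives numbers of polynomial length. If the original entries lie in $\{0,\pm1,\pm2\}$, the weights are integers of magnitude $O(m)$, and each can be recomputed in logarithmic space when it is needed. ∎

## 3. Linear Programming reduces to Positive Dependence

We use the theorem of Edmonds [4] (see also [8, Section 1.4]) that Gaussian elimination, with any choice of nonzero pivots, can be carried out in strongly polynomial time. In particular, after any number of steps, each entry of the remaining matrix is, up to sign, a quotient of two subdeterminants of the original one.

**Proposition 3.1** *If Positive Dependence has a strongly polynomial algorithm, then so does the problem of deciding, for $A\in R^{m\times n}$ and $b\in R^m$, the feasibility of*
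$$Ax=b,\qquad x\ge 0. \tag{1}$$

*Proof:* A system with no equations is feasible. Otherwise, let $M=(A,-b)$. A solution $x$ of (1) gives the nonnegative kernel vector $(x,1)$ of $M$. So if $M$ is not positively dependent, we report that (1) is infeasible.

If $M$ is positively dependent, find the least $k$ such that its first $k$ columns are positively dependent. There is then a vector $(z,t)\ge0$ with $Az=tb$ whose last nonzero coordinate is the $k$th. We do not need to compute it.

If $k=n+1$, then $z/t$ solves (1), and we report feasibility.

If $k\le n$, then $Az=0$ and $z_k>0$. Adding a large multiple of $z$ to a vector $x$ preserves $Ax$, decreases no coordinate, and makes $x_k$ nonnegative. Hence dropping the constraint $x_k\ge0$ does not affect feasibility, and we can eliminate $x_k$. If it occurs in no equation, delete it. Otherwise, solve one equation for $x_k$, substitute in the others, and discard that equation. The result is a system of the form (1) with one variable fewer, on which we repeat the procedure.

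There are at most $n+1$ rounds, each with at most $n+1$ tests of positive dependence. All the systems arise from one run of Gaussian elimination on $(A,b)$, with some columns omitted. By Edmonds' theorem the procedure is strongly polynomial. ∎

The passage from deciding feasibility to solving linear programs is standard. We include it for completeness.

**Corollary 3.2** *If Positive Dependence has a strongly polynomial algorithm, then so does linear programming.*

*Proof:* To solve a feasible system (1), scan its columns once, deleting each one whose removal preserves feasibility. Every solution of the remaining system is strictly positive. Its columns are therefore independent, since otherwise a move along a kernel vector would make some coordinate vanish. Gaussian elimination now finds the solution.

To maximize $c^Tx$ subject to $Ax\le b$, first test these constraints for feasibility. If they are feasible, consider
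$$Ax\le b,\qquad A^Ty=c,\qquad y\ge0,\qquad c^Tx\ge b^Ty .$$
By the duality theorem, any solution of this system gives an optimal $x$, and if there is none, the program is unbounded. Both systems take the form (1) after splitting the free variables and adding slacks. ∎

## 4. Positive Dependence is $\mathcal P$-hard

A *monotone circuit* is a list of gates $1,\dots,N$. Each gate is the constant $0$, the constant $1$, or the AND or OR of two earlier gates. Goldschlager [5] proved that deciding whether gate $N$ has value $1$ is $\mathcal P$-complete under logspace reductions. We encode this question by a homogeneous system, letting the output variable stand in for the constant $1$.

**Proposition 4.1** *Positive Dependence is $\mathcal P$-hard under logspace reductions, even for matrices with entries in $\{0,\pm1,\pm2\}$.*

*Proof:* Given a monotone circuit, take a variable $y_g\ge0$ for each gate $g$, and require
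$$
\begin{array}{ll}
y_g\le 0 & \text{if } g \text{ is the constant } 0,\\
y_g\le y_N & \text{if } g \text{ is the constant } 1,\\
y_g\le y_a \ \text{ and }\ y_g\le y_b & \text{if } g \text{ is the AND of } a \text{ and } b,\\
y_g\le y_a+y_b & \text{if } g \text{ is the OR of } a \text{ and } b.
\end{array}
$$
If gate $N$ has value $1$, then the values of the gates form a nonzero solution.

Suppose gate $N$ has value $0$, and let $y$ be any solution. By induction along the list, $y_g=0$ at every gate of value $0$. In particular $y_N=0$, so $y$ vanishes at all the constant gates. A second induction gives $y=0$.

Write the inequalities as $By\le0$, and let $A=(B,I)$. The nonnegative kernel vectors of $A$ are the pairs $(y,-By)$ with $y\ge0$ and $By\le0$, and such a pair is nonzero exactly when $y$ is. Thus $A$ is positively dependent if and only if gate $N$ has value $1$. Its entries lie in $\{0,\pm1,\pm2\}$ and can be read off the circuit in logarithmic space. ∎

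## References

[1] E. Cohen and N. Megiddo. Algorithms and complexity analysis for some flow problems. *Algorithmica*, 11:320–340, 1994. Statement numbers refer to the version of November 1991.

[2] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608, 2017.

[3] D. P. Dobkin, R. J. Lipton, and S. P. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2):96–97, 1979.

[4] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards*, 71B:241–245, 1967.

[5] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[6] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719, version of November 2021.

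[7] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[9] A. Itai. Two-commodity flow. *J. Assoc. Comput. Mach.*, 25(4):596–611, 1978.

[10] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Math. Dokl.*, 20:191–194, 1979.

[11] J. Koene. *Minimal Cost Flow in Processing Networks, a Primal Approach.* CWI Tract 4, Amsterdam, 1983.

[12] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[13] OpenAI. Manuscript on a strongly polynomial algorithm for linear programming, 2026. Cited as described in [12].
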